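\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\cut}{{\rm cut}}
\newcommand{\dv}{{\rm div}\,}
\newcommand{\Oh}{\widehat O}

\begin{document}

\title{\bf The proximal mapping of the weighted clustered lasso regularizer
and its generalized Jacobian in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Liu, Sun and Toh showed that the proximal mapping of the clustered lasso
regularizer and a generalized Jacobian can be computed in $O(n\log n)$ operations,
although the regularizer has $\Theta(n^2)$ terms. Their argument needs all pairs to
have the same weight. We treat every weight matrix given by a nonnegative factorization
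$W=\sum_k u^k(v^k)^T$. If $N$ is the number of variables plus the number of nonzeros in
the factors, and the data are $L$-bit integers, we compute the exact proximal mapping
and an element of its B-subdifferential deterministically in time $N^{1+o(1)}L^{O(1)}$.
The best earlier bound known to us comes from maximum flow on the graph of $W$, which
can have $\Theta(N^2)$ arcs. Our main step is an almost linear time minimum cut algorithm
for directed graphs given as sums of capacitated bicliques. No small ordinary network
approximates such a biclique. We use small networks with constraints on ratios of arc
flows instead, and solve the resulting problems by potential reduction.
\end{abstract}

\section{Introduction}

This paper concerns the weighted clustered lasso problem
\begin{equation}\label{P}
\min_{x\in\Re^n}\Big\{\frac12\|Ax-b\|^2+p(x)\Big\},\qquad
p(x):=\beta\|x\|_1+\sum_{i,j=1}^n w_{ij}\,(x_i-x_j)^+,
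\end{equation}
where $A$ and $b$ are data, $\beta>0$, and $W=(w_{ij})$ is nonnegative. For symmetric
$W$ the last sum equals $\sum_{i<j}w_{ij}|x_i-x_j|$, but we do not need symmetry. The
weights are given by a \emph{nonnegative factorization}
\begin{equation}\label{W}
W=\sum_k u^k(v^k)^T,\qquad u^k,v^k\in\Re^n_+,\qquad
N:=n+\sum_k\big({\rm nnz}(u^k)+{\rm nnz}(v^k)\big).
\end{equation}
Each summand is called a \emph{block}. The number of blocks and the overlap of their
supports are unrestricted. Every nonnegative matrix has such a factorization with
$N\le n+2\,{\rm nnz}(W)$, and many dense matrices have one with $N$ nearly linear in $n$
(Section~\ref{sec:ex}).

The clustered lasso \cite{She,Petry} has the single block $W=\rho{\bf 1}{\bf 1}^T$. For
this case Lin, Liu, Sun and Toh \cite{LLST} reduced the proximal mapping to sorting and
isotonic regression. Their Theorem~1 provides a generalized Jacobian whose elements are
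positive semidefinite and locally exact, and they construct one element in $O(n\log n)$
operations. These results underlie their semismooth Newton augmented Lagrangian
({\sc Ssnal}) method and its recent extensions \cite{WLL,WXS}. As they point out, the
sorting formula fails for nonuniform weights.

For general weights, the proximal mapping reduces to minimum cut problems
\cite{Hochbaum,CD}. Maximum flow takes almost linear time in the number of arcs
\cite{CKLPPS}, and a recent preprint gives near-linear time \cite{NL}. However, a single
block may already contribute $n^2$ arcs. Methods for sums of submodular functions have
not removed this cost. Kolmogorov \cite{Kol} treats blocks with constant entries
directly, in time $O((n+\sum_k s_k^2)NL)$ for blocks on $s_k$ indices. The bound of
Axiotis et al.\ \cite{AKMSV} is also at least quadratic in $s_k$. Veldt, Benson and
Kleinberg \cite{VBK} give sparse networks for cardinality-based terms, including uniform
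cliques, but these yield approximate cuts, and their exact version has $\sum_k s_k^2$
arcs. Bicliques have long been used to compress graphs \cite{FM}, and a biclique of
\emph{uncapacitated} arcs can simply be replaced by a star \cite{CCCK}. In our problem
the individual capacities are the difficulty.

Our contributions are the following.
\begin{enumerate}
\item We extend \cite[Theorem~1]{LLST} and its computational counterpart to all weights
\eqref{W}. The exact value of $\Prox_p(y)$ and an element of $\partial_B\Prox_p(y)$ are
found in time $N^{1+o(1)}L^{O(1)}$ (Theorem~\ref{thm:main}). Since $N$ is the size of the
input, the exponent of $N$ is optimal.
\item We obtain the same bound for the minimum $s$--$t$ cut problem with capacities
\eqref{W} (Theorem~\ref{thm:cut}).
\item We give an almost linear time method for circulations with side constraints
$f_e\le\rho f_h$, when these may be violated by a constant factor
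(Theorem~\ref{thm:ratio}).
\end{enumerate}
Apart from textbook facts, the proofs use one external result, the dynamic min-ratio
cycle solver of Chen et al.\ \cite{CKLMP}, stated as Proposition~\ref{prop:ds}.

Section~\ref{sec:ratio} studies circulations with ratio constraints.
Section~\ref{sec:cut} applies them to minimum cuts. Section~\ref{sec:prox} derives the
main theorem and gives examples, and Section~\ref{sec:end} discusses its limits.

\bigskip
\noindent{\bf Notation.}
Let $V=\{1,\dots,n\}$, $a^\pm=\max(\pm a,0)$ and $c(S)=\sum_{i\in S}c_i$. Inequalities
between matrices are entrywise. The \emph{margins} of a matrix $X$ are $X{\bf 1}$ and
$X^T{\bf 1}$. We put $\dv X=X{\bf 1}-X^T{\bf 1}$ and
$\cut_X(S)=\sum_{i\in S,\,j\notin S}X_{ij}$. The \emph{size} of a factorization is the
total number of nonzeros in its vectors. As usual,
$\Prox_p(y)={\rm argmin}_x\{\frac12\|x-y\|^2+p(x)\}$, and $\partial_B$ denotes the set of
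limits of Jacobians at nearby points of differentiability. A \emph{circulation} is a real
vector on the arcs of a directed graph that is conserved at every node, and
$\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$. Input numbers have $O(L)$ bits, where
$L\ge\log_2(2N)$, and $\Oh(m)$ stands for $m^{1+o(1)}L^{O(1)}$.

\section{A potential reduction method for circulations with ratio constraints}
\label{sec:ratio}

Consider a directed multigraph with arc set $E$ and a distinguished arc $e_*$. We add a
dummy index $0$, with the convention $f_0=1$, and study
\begin{equation}\tag{R}\label{R}
\max\big\{f_{e_*}\mid f\mbox{ is a circulation},\
f_{e_j}\le\rho_jf_{h_j}\mbox{ for all }j\big\}.
\end{equation}
There are at most $m$ constraints, $e_j$ and $h_j$ are distinct elements of
$E\cup\{0\}$, and $m^{-C}\le\rho_j\le m^C$ for a constant $C$. We assume that for every
arc $e$, both $(e,0)$ and $(0,e)$ occur among the pairs $(e_j,h_j)$. Thus $|E|\le m$, and
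feasible points satisfy $m^{-C}\le f_e\le m^C$. A feasible point $f^0$ is given.

Flows with exact side constraints of this type can express general linear programs
\cite{Itai}, so the relaxation allowed below matters. Our method follows the $\ell_1$
potential reduction scheme of \cite{CKLPPS}, with steep penalties like those used for
packing and covering \cite{Young}. Unlike the barrier in \cite{CKLPPS}, our penalties
couple pairs of arcs.

\subsection{The potential function}

Let $n_e\ge1$ be the number of constraints involving the arc $e$. Set $\omega_e=n_e$ for
$e\ne e_*$ and $\omega_{e_*}=n_{e_*}+9m$. Then $\sum_en_e\le2m$ and
$\sum_e\omega_e\le11m$. Put
\[
B=\big\lceil m+11m\ln(12m^{2C})\big\rceil,\qquad k=\lceil\log_2B\rceil\ge4,\qquad
q=\frac{m}{kB}\le\frac13,
\]
so that $1/q=O(\log^2m)$. For $f>0$ define
\[
z_j(f)=\frac{f_{e_j}}{4\rho_jf_{h_j}},\qquad
\Psi(f)=\sum_jz_j(f)^k-\sum_{e\in E}\omega_e\ln f_e .
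\]
The constraints of \eqref{R} read $z_j\le1/4$. The gradient $g$ of $\Psi$, and the arc
lengths $\ell$ that we shall use, are
\[
g_e(f)=\frac1{f_e}\Big(-\omega_e+k\sum_{j:\,e_j=e}z_j^k-k\sum_{j:\,h_j=e}z_j^k\Big),
\qquad
\ell_e(f)=\frac1{f_e}\Big(\omega_e+k\sum_{j:\,e\in\{e_j,h_j\}}z_j^k\Big).
\]

\begin{lemma}\label{lem:dir}
Suppose that $f>0$ and $\sum_jz_j(f)^k\le B$. If $f^*$ is feasible for \eqref{R} and
$f^*_{e_*}\ge2f_{e_*}$, then
$\langle g(f),f^*-f\rangle\le-q\|f^*-f\|_{\ell(f)}$.
\end{lemma}
\begin{proof}
Write $R_e=f_e^*/f_e$, with $R_0=1$, and $z_j=z_j(f)$. Since $|R_e-1|\le R_e+1$, the
number $\langle g(f),f^*-f\rangle+q\|f^*-f\|_{\ell(f)}$ is at most
\begin{multline*}
\sum_jkz_j^k\big[(1+q)R_{e_j}-(1-q)R_{h_j}\big]+2qkB\\
+\sum_{e\in E}n_e\big[(1+q)-(1-q)R_e\big]-9m(1-q)(R_{e_*}-1).
\end{multline*}
If $z_j\ge1/2$, then $R_{e_j}/R_{h_j}=z_j(f^*)/z_j\le1/2$, and the $j$th term of the
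first sum is nonpositive because $q\le1/3$. If $z_j<1/2$, then $kz_j^k\le1/2$ and that
term is at most $\frac23R_{e_j}$. Hence the first sum is at most
$\frac23m+\frac23\sum_{e\in E}n_eR_e$. The whole expression is therefore at most
$\frac23m+2m+\frac83m-6m<0$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\bar f>0$, $k\varepsilon\le1/100$ and $|f_e-\bar f_e|\le3\varepsilon\bar f_e$ for all
$e$. Then $|g_e(f)-g_e(\bar f)|$ and $|\ell_e(f)-\ell_e(\bar f)|$ are at most
$10k\varepsilon\,\ell_e(\bar f)$.
\end{lemma}
\begin{proof}
The function $\ell_e$ is a sum of positive monomials in $f$, and $g_e$ is a signed sum of
the same monomials. In each monomial the absolute values of the exponents add up to at
most $2k+1$. Its logarithm thus changes by at most
$3.1(2k+1)\varepsilon\le7k\varepsilon$, and $\exp(7k\varepsilon)\le1+10k\varepsilon$.
\end{proof}

\subsection{The algorithm and its complexity}

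We next state the min-ratio cycle solver of \cite[Section~3]{CKLMP} in our notation.
Changing the data of an arc is a deletion followed by an insertion in their fully dynamic
graph. The flow is stored in dynamic trees, as in \cite{CKLPPS}.

\begin{proposition}[\cite{CKLMP}]\label{prop:ds}
There are $\kappa=m^{-o(1)}\in(0,1]$ and a deterministic data structure with the
following properties. It stores a multigraph with at most $m$ arcs and vectors $f$, $g$
and $\ell>0$ on the arcs, where $|f_e|$, $|g_e|$, $\ell_e$ and $1/\ell_e$ are
$m^{O(1)}$. For parameters $q',\varepsilon\in(0,1)$ that are at least $m^{-o(1)}$, it
supports two operations.
\begin{itemize}
\item {\sc Update}$(e)$ overwrites $g_e$ and $\ell_e$ by given values and returns $f_e$.
\item {\sc Step} either certifies that $\langle g,\Delta\rangle\ge-q'\|\Delta\|_\ell$
for all circulations $\Delta$, or adds to $f$ a circulation $\Delta$ with
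$\|\Delta\|_\ell\le\varepsilon$ and $\langle g,\Delta\rangle\le-\kappa q'\varepsilon$. In
the latter case it returns the values of $f$ on a list of arcs, after which every $f_e$
is within $\varepsilon/\ell_e$ of its last returned (or initial) value.
\end{itemize}
Initialization and any adaptively chosen sequence of $m^{1+o(1)}$ operations take time
$m^{1+o(1)}$, with numbers of polylogarithmic bit length.
\end{proposition}

We take $q'=q/2$ and $\varepsilon=\kappa q/(80k)$. Gradients and lengths are evaluated at
a reference vector $\bar f$, which is changed only when necessary.

\begin{algorithm}[ht]
\caption{A potential reduction method for \eqref{R}}\label{alg:ratio}
\begin{algorithmic}[1]
\STATE Set $f=\bar f=f^0$. Initialize the data structure with $\bar g=g(\bar f)$ and
$\bar\ell=\ell(\bar f)$.
\STATE Call {\sc Step}. If it gives a certificate, output $f$ and stop.
\STATE Whenever either operation returns a value $f_e$ with
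$|f_e-\bar f_e|>\varepsilon\bar f_e$, \emph{refresh} $e$: set $\bar f_e=f_e$, and restore
$\bar g=g(\bar f)$ and $\bar\ell=\ell(\bar f)$ by calling {\sc Update} on $e$ and on the
arcs sharing a constraint with $e$. When no refresh is pending, go to line 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ratio}
Algorithm~\ref{alg:ratio} runs in time $\Oh(m)$. Its output is a positive circulation
with $f_{e_j}\le8\rho_jf_{h_j}$ for all $j$, and $f_{e_*}$ is at least half the optimal
value of \eqref{R}.
\end{theorem}
\begin{proof}
Since $\bar\ell_e\ge1/\bar f_e$, line 3 ensures that
$|f_e-\bar f_e|\le2\varepsilon\bar f_e$ before each step, and a step has
$|\Delta_e|\le\varepsilon\bar f_e$. Lemma~\ref{lem:stab}, with
$10k\varepsilon=\kappa q/8$, applies on the segment from $f$ to $f+\Delta$. It gives
\begin{equation}\label{drop}
\Psi(f+\Delta)-\Psi(f)\le\langle\bar g,\Delta\rangle
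+\frac{\kappa q}8\|\Delta\|_{\bar\ell}\le-\frac{\kappa q\varepsilon}4 .
\end{equation}

We claim that every iterate satisfies $\sum_jz_j^k\le B$, and hence $z_j\le2$ for all
$j$. This holds for $f^0$. If it holds before a step, then the new iterate $f$ has
$z_j\le3$, so $f_e\le12m^C$. Consequently,
\begin{equation}\label{budget}
\sum_jz_j(f)^k+\big(\Psi(f^0)-\Psi(f)\big)=\Psi(f^0)+\sum_e\omega_e\ln f_e\le B .
\end{equation}
As $\Psi$ decreases, the claim follows, and with it the relaxed constraints. By
\eqref{drop} and \eqref{budget}, the number of successful steps is
$T\le4B/(\kappa q\varepsilon)=m^{1+o(1)}$.

Suppose that at termination a feasible $f^*$ has $f^*_{e_*}\ge2f_{e_*}$. By
Lemmas~\ref{lem:dir} and \ref{lem:stab}, the nonzero circulation $\Delta=f^*-f$ satisfies
$\langle\bar g,\Delta\rangle\le-\frac34q\|\Delta\|_{\bar\ell}$. This contradicts the
certificate.

It remains to count the updates. A refresh of $e$ changes $n_e$ of the numbers
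$z_j(\bar f)^k$, so it needs at most $2n_e$ updates and $O(n_e)$ changes to stored sums.
Since the previous refresh of $e$, or the start, $\bar f_e$ has been constant,
$\bar\ell_e\ge n_e/\bar f_e$ has held, and $f_e$ has moved by more than
$\varepsilon\bar f_e$. The sum of $\bar\ell_e|\Delta_e|$ over the intervening steps thus
exceeds $n_e\varepsilon$. The sum over all arcs and all steps is at most $T\varepsilon$,
so there are at most $2T$ updates.

All numbers are polynomially bounded, since $z_j(\bar f)\le3$ and $k=O(\log m)$. Rounding
the powers, gradients and lengths to $O(\log m)$ binary places adds an error of at most
$\kappa q\bar\ell_e/32$ in Lemma~\ref{lem:stab}. This preserves the final bound in
\eqref{drop} and the contradiction at termination. Proposition~\ref{prop:ds} now gives
the running time.
\end{proof}

\section{Computing a minimum cut from the factors of the weight matrix}\label{sec:cut}

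In this section the factors in \eqref{W} are integral, $c\in\mathbb Z^n$, and we minimize
\[
\Phi(S):=\cut_W(S)+c(S),\qquad S\subseteq V .
\]
This includes the minimum $s$--$t$ cut problem, by taking $c$ large and negative at the
source and large and positive at the sink. For $0\le X\le W$, the identity
$(\dv X)(S)=\cut_X(S)-\cut_{X^T}(S)$ gives
\begin{equation}\label{res}
\Phi(S)=\cut_{W-X+X^T}(S)+r(S),\qquad r:=c+\dv X .
\end{equation}
As in \cite{AKMSV}, we repeatedly improve $X$ by approximately solving the residual
problem. We need to keep that problem small, and to convert it into an instance of
\eqref{R}.

\subsection{A compact form of the residual capacities}

The first lemma is the standard segment tree decomposition.

\begin{lemma}\label{lem:dyadic}
Let $J$ be an ordered set and $Y_{ij}=\varphi_i(j)v_j$, where $v\in\Re^J_+$ and
$\varphi_i\ge0$ is constant on each of $K_i$ intervals partitioning $J$. Then $Y$ has a
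nonnegative factorization in which row $i$ occurs in $O(K_i\log(2|J|))$ blocks and each
column occurs in $O(\log(2|J|))$ blocks. It can be listed in time nearly linear in its
size.
\end{lemma}
\begin{proof}
Split every interval into $O(\log(2|J|))$ dyadic intervals. For each dyadic interval
$J'$, form one block. Its right vector is $v$ restricted to $J'$. Its left vector holds
the value of $\varphi_i$ on $J'$ for each row $i$ that uses $J'$.
\end{proof}

Only the margins of a flow enter $r$. The next proposition chooses a simple flow with
given margins by a weighted form of the Gale--Ryser construction \cite{Gale,Ryser}.

\begin{proposition}\label{prop:compress}
Let $u\in\mathbb Z^I$ and $v\in\mathbb Z^J$ be positive, and put $s=|I|+|J|$. Suppose
that the integer vectors $d,d'$ are the margins of some matrix with $0\le X\le uv^T$.
From $u,v,d,d'$ one can compute, in time $sL^{O(1)}$, nonnegative factorizations of $X$
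and $uv^T-X$ for one such $X$. They have size $O(s\log s)$ and rational entries with
$O(L)$ bits.
\end{proposition}
\begin{proof}
Fix a row $i$. Among the matrices $0\le X\le uv^T$ with the given margins, choose one
minimizing $\sum_j(d'_j-X_{ij})^2/v_j$, and put $t_j=(d'_j-X_{ij})/v_j$. Suppose that
$t_j>t_l$, $X_{ij}<u_iv_j$ and $X_{il}>0$. The first inequality yields a row $i'\ne i$
with $X_{i'j}/v_j>X_{i'l}/v_l$, whence $X_{i'j}>0$ and $X_{i'l}<u_{i'}v_l$. We can then
slightly increase $X_{ij},X_{i'l}$ and decrease $X_{il},X_{i'j}$ by the same amount. This
keeps the margins and lowers the objective, a contradiction.

Row $i$ therefore satisfies the optimality conditions for the same strictly convex
objective under its own bounds and row sum alone. Hence
\begin{equation}\label{row}
X_{ij}=v_j\min\{u_i,\,(d'_j/v_j-\tau)^+\},
\end{equation}
where $\tau$ is any number making the row sum equal to $d_i$. We may thus fix row $i$ by
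\eqref{row}, subtract it from $d'$, and continue with the other rows.

Call $d'_j/v_j$ the level of column $j$, and sort the columns by level once. Subtracting
\eqref{row} leaves levels at most $\tau$ unchanged, sends levels in $(\tau,\tau+u_i)$ to
$\tau$, and lowers the others by $u_i$. The order is preserved. Keep the columns in
consecutive classes of constant level, starting with singletons, and merge the classes in
the middle range after each row. If that range contains $a_i$ classes, then $X_{ij}/v_j$
is constant on each of at most $a_i+2$ intervals. Since $\sum_i(a_i-1)^+\le|J|$, there are
at most $3|I|+|J|$ intervals over all rows. Lemma~\ref{lem:dyadic} applies to both $X$ and
$uv^T-X$.

The sum of $d'$ over each class stays integral. This is clear outside the middle range,
and it follows for the merged class because $d_i$ is an integer. So all levels have
denominators at most $v(J)$, and all coefficients have $O(L)$ bits. Store the classes in a
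balanced search tree with subtree sums of $v$ and $d'$ and lazy level shifts. The sum of
\eqref{row} can then be evaluated at any $\tau$ in $O(\log s)$ operations. It is monotone
and piecewise linear in $\tau$, with breakpoints at the levels and at the levels minus
$u_i$. Two binary searches and a linear interpolation determine $\tau$. Including the
merges, the total is $O(s\log^2s)$ arithmetic operations.
\end{proof}

\subsection{Replacing a block by stars with ratio constraints}

Let $u\in\Re^I$ and $v\in\Re^J$ be positive. A \emph{shape} of the block $uv^T$ is a pair
$(\lambda,\mu)$ of integer powers of two such that
\[
\tfrac12\min_iu_i<\lambda\le u(I),\qquad\tfrac12\min_jv_j<\mu\le v(J).
\]
For $\alpha\ge1$, let ${\cal S}_\alpha(\lambda,\mu)$ be the polytope of all $(d,d')\ge0$
with
\begin{equation}\label{star}
D:=d(I)=d'(J)\le\alpha\lambda\mu,\qquad d_i\le\alpha\frac{u_i}\lambda D,\qquad
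d'_j\le\alpha\frac{v_j}\mu D .
\end{equation}
Such a pair is a flow through a star with one central arc, in which each outer arc may
carry only a bounded share of the central flow $D$.

\begin{proposition}\label{prop:star}
{\rm(a)} If $0\le Y\le uv^T$, then the pair of margins of $Y$ lies in the Minkowski sum
of the sets ${\cal S}_4(\lambda,\mu)$ over all shapes.

{\rm(b)} If $(d,d')\in{\cal S}_\alpha(\lambda,\mu)$ and $D>0$, then $d(d')^T/D$ has
margins $d,d'$ and is at most $\alpha^3uv^T$.
\end{proposition}
\begin{proof}
(a) By convexity we may assume that $Y_{ij}\in\{0,u_iv_j\}$. Group the nonzero rows by
the power of two $\mu$ for which $\sum_jY_{ij}/u_i\in[\mu,2\mu)$. For each group $I_\mu$,
choose the power of two $\lambda$ with $u(I_\mu)\in[\lambda,2\lambda)$. Different groups
give different shapes. Let $d,d'$ be the margins of the part of $Y$ in the rows $I_\mu$.
Its total $D$ lies in $[\lambda\mu,4\lambda\mu)$, and
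\[
d_i\le2\mu u_i\le2u_iD/\lambda,\qquad d'_j\le u(I_\mu)v_j\le2\lambda v_j\le2v_jD/\mu .
\]
Unused shapes receive the zero pair.

(b) The margins are immediate, and
$d_id'_j/D\le\alpha^2u_iv_jD/(\lambda\mu)\le\alpha^3u_iv_j$.
\end{proof}

\begin{remark}
Capacities alone cannot replace the ratio constraints. Let $I,J$ be disjoint sets of size
$s$ and $F(S)=|S\cap I|\,|J\setminus S|$. Take any network containing $I\cup J$, and let
$H(S)$ be the least capacity leaving a node set that meets $I\cup J$ in $S$. If
$H\le F\le\alpha H$, the network has at least $s^2/\alpha$ arcs. Indeed,
$F(\{i\}\cup(J\setminus\{j\}))=1$ for $i\in I$ and $j\in J$, so no path from $I$ to $J$
consists of arcs of capacity above $1$. The set reachable from $I$ by such arcs therefore
has outgoing capacity at least $H(I)\ge s^2/\alpha$, and each of its outgoing arcs has
capacity at most $1$.
\end{remark}

\subsection{The refinement algorithm}

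For each original block we store only the margins of a matrix $0\le X^k\le u^k(v^k)^T$.
They are multiples of $Q^{-2}$, for a power of two $Q=2^{O(L)}$ fixed below. With
$X=\sum_kX^k$ they determine the vector $r$ in \eqref{res} and the \emph{gap}
\[
\gamma:=\min_S\Phi(S)+r^-(V)\ge0 .
\]
Apply Proposition~\ref{prop:compress} to each block, after scaling by $Q^2$. It factorizes
$u^k(v^k)^T-X^k$ and $(X^k)^T$. Round every positive entry of the resulting vectors down
to a power of two, and call the rounded blocks the \emph{residual blocks}. Their total
size is $O(N\log(2N))$, and each has at most $\Lambda=O(L^2)$ shapes.

Let ${\cal N}$ be the network on $V\cup\{s,t\}$ with arcs $(s,i)$ of capacity $r_i^-$,
arcs $(i,t)$ of capacity $r_i^+$, and an arc $(i,j)$ of capacity $u_iv_j$ for every
positive entry of every residual block $uv^T$. We never list these arcs. Since
$r(S)+r^-(V)=r^+(S)+r^-(V\setminus S)$, equation \eqref{res} shows that
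\begin{equation}\label{sandwich}
\tfrac14\big(\Phi(S)+r^-(V)\big)\le\cut_{\cal N}(S\cup\{s\})\le\Phi(S)+r^-(V).
\end{equation}
Thus the maximum flow value of ${\cal N}$ lies in $[\gamma/4,\gamma]$.

To \emph{push} a matrix $0\le Y\le uv^T$ through a residual block means to add $Y$ to
$X^k$ if the block comes from $u^k(v^k)^T-X^k$, and to subtract $Y^T$ from $X^k$
otherwise. Pushing through all residual blocks at once preserves
$0\le X^k\le u^k(v^k)^T$, and each push adds $\dv Y$ to $r$.

Fix a power of two $m=NL^{O(1)}$, $m\ge512$, which always exceeds three times
$2n+1+\Lambda\sum(|I|+|J|+1)$. Here the sum is over the residual blocks and $I,J$ are
their supports. Put $\theta=1/(64^3\Lambda)$ and require $Q\ge m^5/\theta$. This is
possible with $\log Q=O(L)$, because $m$ and $1/\theta$ depend on $Q$ only polynomially
in $\log Q$.

\begin{proposition}\label{prop:step}
Given a power of two $\nu=2^{O(L)}$ with $\nu\ge\max\{\gamma,1/(4m^2)\}$, one can compute
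in time $\Oh(N)$ new margins, again multiples of $Q^{-2}$, whose gap is at most
$(1-\theta/8)\gamma+\theta\nu/32$.
\end{proposition}
\begin{proof}
Divide $r$ and the left vectors of the residual blocks by $\nu$. Until the last step we
work in these units, so $\gamma\le1$. Let $\delta=m^{-5}$.

\emph{Step 1: an instance of \eqref{R}.}
Take the nodes $V\cup\{s,t\}$, the arcs $(s,i)$ and $(i,t)$ for all $i$, and $e_*=(t,s)$.
For each residual block $uv^T$ and each of its shapes with $\lambda\mu\ge\delta$, add a
star as follows. Put $a_i=\min\{u_i/\lambda,1\}$ and $a'_j=\min\{v_j/\mu,1\}$. Create a
central arc $h$ between two new nodes, an arc $ih$ from $i$ to its tail whenever
$a_i\ge\delta$, and an arc $hj$ from its head to $j$ whenever $a'_j\ge\delta$. Impose
\begin{gather*}
f_h\le5\min\{\lambda\mu,m\},\qquad f_{ih}\le8a_if_h,\qquad f_{hj}\le8a'_jf_h,\\
f_{si}\le\min\{r_i^-,1\}+m^{-2},\qquad f_{it}\le\min\{r_i^+,1\}+m^{-2},
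\end{gather*}
and $\delta^3\le f_e\le2m$ on every arc. This has the form \eqref{R} with $C=15$.

\emph{Step 2: a feasible point.}
In a star, let $\sigma$ and $\sigma'$ be the sums of $a_i$ and $a'_j$ over the arcs
present. As $\lambda\le u(I)$ and $\mu\le v(J)$, both lie in
$[1-m\delta,m]\subseteq[1/2,m]$. Set
\[
f^0_{ih}=\delta m^{-2}a_i\sigma',\qquad f^0_h=\delta m^{-2}\sigma\sigma',\qquad
f^0_{hj}=\delta m^{-2}\sigma a'_j .
\]
Close this flow through the arcs $(j,t)$, $e_*$ and $(s,i)$, and add $\delta$ on each
cycle $s,i,t,s$. Every arc carries at least $\delta^3$, each central arc carries at most
$\delta$, and each arc $(s,i)$ or $(i,t)$ carries at most $2m\delta$. The ratio
constraints hold since $\sigma,\sigma'\ge1/2$. So $f^0$ is feasible.

\emph{Step 3: the optimal value is at least $\gamma/4$.}
Take a maximum flow of ${\cal N}$ that is a sum of flows on simple paths. Its value is at
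most $1$, so the block arcs carry at most $n\le m$ in total. Use
Proposition~\ref{prop:star}(a) to replace the flow in each block by star flows with
$\alpha=4$. Their central values $D$ add up to at most $m$.

Discard the stars with $\lambda\mu<\delta$, each of which carries at most $4\delta$. In any
other star, the absent arcs on either side carry at most $4m\delta D\le D/2$ in total.
Remove this flow and rescale the rest of that side to total $D$. The scaling factor is at
most $2$ and no arc carries more than $D$, so the ratio constraints of Step 1 hold. These
changes alter the net outflow of any $i\in V$ by at most $4m\delta+8m^2\delta$. Restore
conservation by increasing $f_{si}$ or $f_{it}$, close the flow through $e_*$, and add
$f^0$. The central arcs now carry at most $\min\{4\lambda\mu,m\}+\delta$, and
$6m\delta+8m^2\delta\le m^{-2}$. Hence the resulting circulation is feasible, and it has
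$f_{e_*}\ge\gamma/4$.

\emph{Step 4: the update.}
Theorem~\ref{thm:ratio} gives a circulation $f$ with $f_{e_*}\ge\gamma/8$ whose star flows
$(d,d')$ lie in ${\cal S}_{64}(\lambda,\mu)$. Through each residual block we push the sum
of $\theta d(d')^T/D$ over its stars. Proposition~\ref{prop:star}(b) and the choice of
$\theta$ show that this is allowed. The new vector $\tilde r$ satisfies
\[
\tilde r_i=(r_i^+-\theta f_{it})-(r_i^--\theta f_{si}).
\]
Both brackets are at least $-8\theta m^{-2}$, so
$\tilde r_i^-\le r_i^--\theta f_{si}+8\theta m^{-2}$. Summing over $i$ shows that the new
gap is at most $\gamma-\theta f_{e_*}+8\theta/m\le(1-\theta/8)\gamma+\theta/64$.

\emph{Step 5: rounding.}
In the original units a star contributes the matrix $(\theta\nu d)(d'/D)^T$. Round both
vectors down to multiples of $1/Q$. The push remains allowed, and its margins are
multiples of $Q^{-2}$ that can be computed directly from the two vectors. Since
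$d_i\le16m$, each of at most $m^2$ matrix entries changes by at most
$(16m\theta\nu+1)/Q$. The gap grows by at most
$m^2(16m\theta\nu+1)/Q\le\theta\nu/64$.
\end{proof}

\begin{algorithm}[ht]
\caption{A refinement method for minimizing $\Phi$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set all margins to zero. Let $\nu$ be the least power of two with
$\nu\ge1+c^-(V)$.
\STATE While $\nu\ge1/(4m^2)$, apply Proposition~\ref{prop:step}
$\lceil16/\theta\rceil$ times and then halve $\nu$.
\STATE Output the set $S$ of nodes of $V$ reachable from $s$ in ${\cal N}$ along arcs of
capacity above $\nu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cut}
Algorithm~\ref{alg:cut} finds a minimizer of $\Phi$ in time $\Oh(N)$.
\end{theorem}
\begin{proof}
Initially $\gamma\le\nu$, because $\Phi(\emptyset)=0$. One application of
Proposition~\ref{prop:step} yields a gap $\gamma'$ with
$\gamma'-\nu/4\le(1-\theta/8)(\gamma-\nu/4)$. So $\gamma\le\nu$ is preserved, and
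$\gamma\le\nu/2$ holds by the time $\nu$ is halved. There are $O(L/\theta)=O(L^3)$
applications in all.

By \eqref{sandwich}, the maximum flow value of the final network is at most $\nu$, so the
search in line 3 does not reach $t$. At most $m^2$ arcs leave $S\cup\{s\}$, each of
capacity at most $\nu$. Thus
\[
\Phi(S)-\min\Phi\le\Phi(S)+r^-(V)\le4m^2\nu<1,
\]
and $S$ is optimal because $\Phi$ is integral. To perform the search, sort the columns of
each residual block by decreasing $v_j$. On reaching a node $i$, advance a pointer in each
block having $i$ as a row, for as long as $u_iv_j>\nu$. This takes time $NL^{O(1)}$.
\end{proof}

\section{Computing the proximal mapping and its generalized Jacobian}\label{sec:prox}

\subsection{The computation of $\Prox_p(\cdot)$}

We combine the threshold search of \cite{Hochbaum,CD} with the decomposition of
\cite{Yu}. The details are included to show that the factorization never grows.

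\begin{proposition}\label{prop:prox}
For integral $y$, $\beta$, $u^k$ and $v^k$, the vector $\Prox_p(y)$ can be computed exactly
in time $\Oh(N)$.
\end{proposition}
\begin{proof}
Let $x$ be the proximal point of $y$ for the pairwise part of $p$. The optimality
conditions provide a matrix $0\le X\le W$ such that
\begin{equation}\label{kkt}
y-x=\dv X,\qquad X_{ij}=w_{ij}\mbox{ if }x_i>x_j,\qquad X_{ij}=0\mbox{ if }x_i<x_j .
\end{equation}
Put $\hat x_i={\rm sign}(x_i)(|x_i|-\beta)^+$. Then
$x-\hat x\in\beta\,\partial\|\cdot\|_1(\hat x)$. Since $\hat x_i>\hat x_j$ implies
$x_i>x_j$, the last two conditions in \eqref{kkt} also hold for $\hat x$. Hence
$\hat x=\Prox_p(y)$, and it suffices to find $x$.

By \eqref{kkt}, $\|x\|_\infty\le2^{O(L)}$, and the sum of $x$ over any of its level sets
is an integer. Thus every $x_i$ has denominator at most $n$. Let $H$ be the least power of
two above $n^2$, and consider the grid of odd multiples of $1/(2H)$. It avoids all $x_i$,
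and each of its cells contains at most one distinct value of $x$.

We locate all coordinates by simultaneous bisection, starting from a common interval
that contains them and whose number of cells is a power of two. In each round the current
open intervals are equal or disjoint, and so they partition $V$ into ordered groups. Let
$\tau_i$ be the midpoint of the interval of $i$. Let $W'$ and $X'$ be the restrictions of
$W$ and $X$ to pairs in a common group. Splitting the blocks by groups factorizes $W'$
with no increase in size. By \eqref{kkt}, the vector $c:=\tau-y+\dv(X-X')$ is known:
\[
c_i=\tau_i-y_i+\sum_{j\ \text{in a lower group}}w_{ij}
-\sum_{j\ \text{in a higher group}}w_{ji}.
\]
Sorting and prefix sums in each block compute it in time $NL^{O(1)}$. By \eqref{res},
\[
\cut_{W'}(S)+c(S)=\cut_{W'-X'+(X')^T}(S)+\sum_{i\in S}(\tau_i-x_i).
\]
The set $\{i\mid x_i>\tau_i\}$ is the unique minimizer of the last sum, and \eqref{kkt}
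makes the nonnegative cut term vanish on it. So it is the unique minimizer of the left
side. One call to Theorem~\ref{thm:cut}, after multiplication by $2H$, halves all the
intervals.

After $O(L)$ rounds the groups are the level sets of $x$. The value on a group is the
average over that group of the known vector $y-\dv(X-X')$.
\end{proof}

\subsection{The generalized Jacobian and a computable element}

Given $x=\Prox_p(y)$, join $i$ and $j$ if $x_i=x_j\ne0$ and $w_{ij}+w_{ji}>0$. Let
${\cal G}(x)$ be the collection of connected components of this graph on
$\{i\mid x_i\ne0\}$, and define
\begin{equation}\label{M0}
M_0(y):=\sum_{G\in{\cal G}(x)}\frac1{|G|}{\bf 1}_G{\bf 1}_G^T .
\end{equation}
We can now state the main result. Parts (a) and (b) follow from the classical structure of
polyhedral projections \cite[Section~4.1]{FP}. The new assertion is the bound in (c).

\begin{theorem}\label{thm:main}
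Let $p$ be given by \eqref{P} and \eqref{W}, and put ${\cal M}:=\partial_B\Prox_p$.
\begin{enumerate}
\item[\rm(a)] The multifunction ${\cal M}$ is upper semicontinuous and has nonempty finite
values. Every $M\in{\cal M}(y)$ is an orthogonal projector, so $M$ and $I-M$ are symmetric
and positive semidefinite. Each $y$ has a neighborhood whose points $y'$ satisfy
\begin{equation}\label{exact}
\Prox_p(y')-\Prox_p(y)=M(y'-y)\qquad\mbox{for all }M\in{\cal M}(y').
\end{equation}
\item[\rm(b)] For every $y$, we have $M_0(y)\in{\cal M}(y)$.
\item[\rm(c)] If $y$, $\beta$ and the factors consist of $L$-bit integers, a deterministic
algorithm computes $\Prox_p(y)$ and the representation \eqref{M0} exactly in time
$N^{1+o(1)}L^{O(1)}$. A product of $M_0(y)$ with a vector then takes $O(n)$ arithmetic
operations.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The function $p$ is the support function of the polytope $\partial p(0)$. For a
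nonempty face $F$ of this polytope, let $K_F=\{x\mid F\subseteq\partial p(x)\}$ be its
normal cone. The span of $K_F$ is the orthogonal complement of $F-F$. Let $M_F$ be the
orthogonal projector onto this span. If $z\in F$ and $x\in K_F$, then $\Prox_p(z+x)=x$.
Hence $\Prox_p$ is affine with linear part $M_F$ on the closed, full-dimensional
polyhedron $F+K_F$.

These finitely many polyhedra cover $\Re^n$, since $y\in F+K_F$ for
$F=\partial p(\Prox_p(y))$. At any point of $F+K_F$ where the Jacobian exists, it equals
$M_F$, and every point of $F+K_F$ is a limit of interior points. Therefore
\[
{\cal M}(y)=\{M_F\mid y\in F+K_F\}.
\]
Choose a neighborhood of $y$ that meets only those polyhedra which contain $y$. On it,
${\cal M}(y')\subseteq{\cal M}(y)$ and \eqref{exact} holds.

(b) Let $x=\Prox_p(y)$ and $F=\partial p(x)$, so that $M_F\in{\cal M}(y)$. The face $F$ is
a translate of the sum of the segments $\beta[-{\bf e}_i,{\bf e}_i]$ with $x_i=0$ and
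$w_{ij}[0,{\bf e}_i-{\bf e}_j]$ with $x_i=x_j$, where ${\bf e}_i$ are the unit vectors. A
vector is orthogonal to $F-F$ exactly when it vanishes where $x$ does and is constant on
each $G\in{\cal G}(x)$. Thus $M_F=M_0(y)$.

(c) Proposition~\ref{prop:prox} computes $x$. For each block, sort the two supports by the
values of $x$. If a nonzero value occurs in both supports, then all indices of the block
with that value are connected, and we link them by a path. The resulting graph has $O(N)$
edges, and its components on the support of $x$ form ${\cal G}(x)$.
\end{proof}

\begin{remark}
Rational data with a common denominator are covered through the identity
$\Prox_{\sigma p}(\sigma y)=\sigma\Prox_p(y)$ for $\sigma>0$. When
$W=\rho{\bf 1}{\bf 1}^T$, we have $N=3n$, and $M_0(y)$ is the matrix constructed in
\cite[Section~2.3]{LLST}.
\end{remark}

\subsection{Examples and use in the {\sc Ssnal} method}\label{sec:ex}

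In each of the following cases $W$ may have $\Theta(n^2)$ nonzeros.
\begin{enumerate}
\item \emph{Fusion within and between groups.} For
$\sum_k\rho_k\sum_{i\in I_k,\,j\in J_k}|x_i-x_j|$, with arbitrary overlapping sets, we have
$N=O(n+\sum_k(|I_k|+|J_k|))$.
\item \emph{Low nonnegative rank.} A factorization with $K$ blocks has $N=O(nK)$. This
covers arbitrary weights determined by the types of $i$ and $j$ when there are $K$ types.
\item \emph{Uniform weights with exceptions.} If $K$ pairs receive their own nonnegative
weights, possibly zero, then Lemma~\ref{lem:dyadic} gives $N=O((n+K)\log n)$.
\item \emph{Spatial windows.} Let variable $i$ have a location $s_i\in\Re^d$, with $d$
fixed. Let $w_{ij}=\rho$ if $\|s_i-s_j\|_\infty\le h$, and $w_{ij}=0$ otherwise. For $d=1$,
each row is supported on an interval of the sorted order, so Lemma~\ref{lem:dyadic} places
each index in $O(\log n)$ blocks. Entrywise products of blocks are blocks. Hence
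$N=O(n\log^dn)$ for every radius $h$.
\end{enumerate}

For a multiplier $\tilde x$ and a penalty parameter $\sigma>0$, the inner iteration of the
dual {\sc Ssnal} method in \cite{LLST} solves
$\xi+b-\sigma A\Prox_p(y)=0$, where $y=\tilde x/\sigma-A^T\xi$. By
Theorem~\ref{thm:main}, this equation is still semismooth for weights \eqref{W}, with the
positive definite Newton matrix $I+\sigma AM_0(y)A^T$. By \eqref{exact}, an exact Newton
step from a point close enough to the solution ends at the solution. When $y$ is held with
$L$ bits, the residual and this representation of the Newton matrix cost $\Oh(N)$ time
besides the products with $A$ and $A^T$.

\section{Conclusion}\label{sec:end}

Equal weights are not needed to compute the clustered lasso proximal mapping and a
generalized Jacobian in almost linear time. A small nonnegative factorization of the
weights is enough. The proof keeps each block's flow in a compact form, replaces blocks by
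stars with ratio constraints, and solves the resulting circulation problems up to constant
factors.

The result is a worst-case complexity bound, and we report no experiments. The
factorization must be supplied, the running time depends on the bit length, and the factor
$N^{o(1)}$ inherited from \cite{CKLMP} is large. For equal weights, the sorting method of
\cite{LLST} remains faster. We do not know whether $N^{o(1)}$ can be replaced by a
polylogarithmic factor.

\end{document}
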